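# A nearly optimal lower bound on the cost of one norm descent step for large-scale nonlinear symmetric equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many evaluations are needed to decrease the residual norm of a nonlinear system by any amount, when its Jacobian is only known to be continuous and symmetric with singular values in $[m,M]$. One evaluation suffices if the Jacobian is positive definite, and two suffice if the system is linear. We prove that in high dimension $\Omega(\kappa/\ln\kappa)$ evaluations are necessary, where $\kappa=M/m$, even for smooth systems whose Jacobian has exactly one negative eigenvalue. The bound allows the method to use derivatives of all orders and finitely many random bits. It also holds for the number of rounds when polynomially many points are evaluated in parallel. It is sharp up to a factor $O(\ln^2\kappa)$, because $O(\kappa\ln 2\kappa)$ values of the mapping always suffice.

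*Keywords:* Nonlinear symmetric equations, Norm descent, Derivative-free method, Lower complexity bound.

## 1. Introduction

We consider the system

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ is continuously differentiable and has a symmetric Jacobian $J(x)$. Equivalently, $F=\nabla\varphi$ for a potential $\varphi$, which need not be convex. Saddle point problems and the optimality systems of equality constrained problems have this form. The usual hypothesis is that

$$m\|p\|\le\|J(x)p\|\le M\|p\|,\quad\forall p\in R^n, \tag{1.2}$$

on a convex neighborhood of a level set of $\|F\|$. We write $\kappa=M/m$.

A recurring aim for (1.1) is to make $\|F\|$ decrease without computing $J$. Li and Fukushima [1] used the symmetry to approximate the gradient of $\frac12\|F\|^2$ by a difference of two values of $F$, and obtained approximate norm descent. Gu et al. [2] obtained true norm descent for a BFGS method, and conjugate gradient methods for large systems followed [3]–[5]. Liu and Feng [6] proposed a norm descent three-term algorithm under (1.2), with no Lipschitz condition on $J$. Their line search tolerates a summable increase of the residual. This raises the question of how cheaply a method can find, under their hypothesis, a point $x$ with

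$$\|F(x)\|<\|F(x_0)\|. \tag{1.3}$$

Two cases are easy. If $J$ is positive definite, a short step along $-F(x_0)$ gives (1.3). If $F$ is affine, one difference gives $JF(x_0)$, and $x_0-JF(x_0)/M^2$ satisfies (1.3). Thus the long stagnation of GMRES on nonsymmetric linear systems [7] cannot occur for symmetric linear systems.

The published complexity results concern a prescribed accuracy $\epsilon$. Grapiglia and Chorobura [8] gave upper bounds for derivative-free methods, and Yudin and Gasnikov [9] gave matching bounds for Gauss–Newton methods, in both cases for Lipschitz Jacobians. The closest work is that of Su, Zhang and Zhao [10]. They assume (1.2) on $R^n$ and reduce the residual by a factor $\epsilon$ with $O(\kappa^2\ln(1/\epsilon))$ first-order queries. Symmetric linear systems give the lower bound $\Omega(\kappa\ln(1/\epsilon))$ for that task [11, 12]. As we have just seen, they give no growing lower bound for (1.3).

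In this paper, we show that nonlinear symmetric systems can force stagnation for almost $\kappa$ evaluations. Let

$$N=\left\lfloor\frac{\kappa}{10^5\ln\kappa}\right\rfloor\ge1,\qquad n\ge2N+1,$$

with $\kappa$ large. For every deterministic method there is a $C^\infty$ system satisfying (1.2) on $R^n$, with exactly one negative Jacobian eigenvalue, on which none of the first $N$ points chosen satisfies (1.3). This holds even if every evaluation returns all derivatives of $\varphi$. In a larger, polynomial dimension it extends to parallel methods and to methods with finitely many random bits (Theorem 3.1). As in [6], no modulus of continuity of $J$ is prescribed. To show that the exponent of $\kappa$ is correct, we also include a short proof that $O(\kappa\ln2\kappa)$ values of $F$ suffice.

Hiding one orthogonal direction per evaluation is a classical technique [13], and we use its random form as in [14, 15]. Yue, Fang and Lin [16] used such a chain to exclude acceleration under the Polyak–Łojasiewicz inequality, which does not require a nonsingular Hessian. Here the chain must work at every distance from $x_0$, because an arbitrarily short successful step counts. Its Hessian must also be uniformly nonsingular on the whole space. The construction of such a chain is the main contribution.

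Section 2 describes the construction, Section 3 proves the lower bound, and Section 4 shows its sharpness. Norms are Euclidean or spectral, inequalities between vectors are componentwise, $a_+=\max\{a,0\}$, and $\mathbf 1$ is the vector of ones. We write $F_0=F(x_0)$.

## 2. Construction

We first explain the idea. The potential has a visible variable $s$ and hidden variables $z_1,\dots,z_N$. It is a minimum over one more scalar $t$, and the ratio $\sigma=s/t$ acts as a clock. From a time $\sigma_j$ on, $z_j$ is penalized for falling behind a schedule. The first undiscovered variable therefore stops the clock, and the residual cannot decrease until the clock has passed all the $\sigma_j$.

Each schedule has a speed that decays like the inverse square root of its age. This is slow enough to keep the Hessian of size $O(N\ln N)$. It is also fast enough to keep the vector of speeds bounded, which controls the inverse Hessian.

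Fix an integer $N\ge1$ and put

$$\varepsilon=\frac1{4\sqrt{2+\ln N}},\quad K=\frac{4N}{\varepsilon^2}=64N(2+\ln N),\quad\gamma=\frac2K,\quad\omega=\frac1{10^4K}. \tag{2.1}$$

Let $\sigma_j=6+(j-1)/N$ for $1\le j\le N+1$. For $j\le N$, choose $\theta_j\in C^\infty(R)$ that vanishes on $(-\infty,\sigma_j]$, is constant on $[7,\infty)$, and satisfies

$$0\le\theta_j'\le N,\qquad 1+\theta_j(\sigma)\ge N(\sigma-\sigma_j)\quad\text{for }\sigma\in[\sigma_j,7]. \tag{2.2}$$

For instance, let $\theta_j'/N$ be a cutoff function supported in $(\sigma_j,7)$ that equals one there except on a set of length at most $1/N$. Define

$$w_j=\frac{\varepsilon}{\sqrt{1+\theta_j}},\qquad \bar w_j(\sigma)=\begin{cases}0,&\sigma<\sigma_j,\\ w_j(\sigma),&\sigma\ge\sigma_j,\end{cases}\qquad W_j(\sigma)=\int_{-\infty}^\sigma\bar w_j(r)\,dr. \tag{2.3}$$

The corresponding vectors in $R^N$ are $w$, $\bar w$ and $W$. For $p\in R^N$ with $p\ge0$, $z\in R^N$, $s\in R$ and $t,b>0$, let

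$$S_0(\sigma,p)=\max\{p^Tv\mid 0\le v\le w(\sigma),\ \|v\|\le\tfrac12\}, \tag{2.4}$$

$$H_0(\sigma,p)=W(7)^Tp+\int_7^\sigma S_0(r,p)\,dr,\qquad\Phi_0(s,t,p)=tH_0(s/t,p), \tag{2.5}$$

$$G_0(s,z,t)=\max_{p\ge0}\Big\{\Phi_0(s,t,p)-z^Tp-\frac{\|p\|^2}{2K}\Big\}, \tag{2.6}$$

$$E_0(s,z,b)=\inf_{t>0}\Big\{\frac{(t-b)^2}2+G_0(s,z,t)\Big\}. \tag{2.7}$$

Both $G_0$ and $E_0$ are nonnegative and positively homogeneous of degree two.

**Problem 2.1.** Let $U=(u_1,\dots,u_N)$ have orthonormal columns in $R^{n-1}$. For $x=(s,x')\in R\times R^{n-1}$ with $x\ne0$, put $\rho=\omega\|x\|$ and

$$\psi(x)=E_0\big(s,\ U^Tx'+\gamma\rho\mathbf 1,\ \rho\big)+s\rho+\frac{\|x'\|^2-s^2}{200}. \tag{2.8}$$

Set $\psi(0)=0$. The potential is $s+500m\,\psi(x)$, and the initial point is $x_0=0$.

**Remark 2.1**

(i) Restricting (2.6) to vectors with $p_j=0$ for $j>k$ defines functions $G^{(k)}$, $E^{(k)}$ and $\psi^{(k)}$. The function $\psi^{(k)}$ depends on $U$ only through $u_1,\dots,u_k$.

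(ii) The function $\psi$ need not be twice differentiable. We will run a method on Problem 2.1 and then construct a $C^\infty$ problem that gives the same answers.

## 3. Lower Bound

Let $f=\frac12\|F\|^2$, let $\eta>0$, and let $\Omega=\{x\mid f(x)\le f(x_0)+\eta\}$. The following is the hypothesis of [6].

**Assumption H**

(i) $\Omega$ is bounded.

(ii) On an open convex set $V\supset\Omega$, the Jacobian is continuous and symmetric and satisfies (1.2).

If (ii) holds with $V=R^n$, Hadamard's theorem gives $\|F(x)-F(y)\|\ge m\|x-y\|$; see [10, Lemma 2.1]. Then (i) holds for every $\eta$. All our examples are of this kind.

A *method* is given $n,m,M,\eta,x_0$ and $F_0$. In each round it chooses $Q$ points and receives the value and all derivatives of $\varphi$ at them. A *deterministic* method chooses its points by arbitrary measurable functions of the earlier answers. A *randomized* method is a random choice among countably many deterministic methods, as when it draws an almost surely finite string of random bits. Points used in differences and line searches count as chosen points. By translation we take $x_0=0$.

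**Lemma 3.1.** *The functions in (2.3) satisfy:*

(i) $0\le-w_j'\le Kw_j^3/8$ *and* $\|\bar w\|\le1/4$;

(ii) $W_j\le3\bar w_j$ *for* $\sigma\le7$, *and* $\sigma w_j-W_j\ge3w_j$ *for* $\sigma\ge\sigma_j$;

(iii) $w_jW_j\ge2/K$ *and* $W_j\ge8/K$ *for* $\sigma\ge\sigma_{j+1}$.

*Proof.* We have $-w_j'=\theta_j'w_j^3/(2\varepsilon^2)$. Since the $\sigma_j$ are $1/N$ apart, (2.2) gives

$$\|\bar w\|^2\le\varepsilon^2\Big(1+\sum_{i=1}^{N-1}\frac1i\Big)\le\frac1{16}.$$

This proves (i).

Put $a=\sigma-\sigma_j\ge0$. Then $w_j\ge\varepsilon/\sqrt{1+Na}$. For $\sigma\le7$ we also have $W_j\le2\varepsilon\sqrt{a/N}$, so

$$W_j/w_j\le2\sqrt{a/N+a^2}<3.$$

Since $\sigma_j\ge6$, and both $w_j$ and $\sigma w_j-W_j$ are constant on $[7,\infty)$, (ii) follows.

Finally, for $a\ge1/N$,

$$w_jW_j\ge aw_j^2\ge\frac{\varepsilon^2a}{1+Na}\ge\frac2K.$$

Together with $w_j\le1/4$, this gives (iii). ∎

We next smooth (2.4). For $0<\delta\le1/(2K)$, choose $\zeta\in C^\infty[0,\infty)$ with $\zeta(0)=\zeta'(0)=0$ such that $\zeta''$ is nonincreasing, equals $1$ on $[0,1-\delta]$, vanishes on $[1+\delta,\infty)$, and has integral $1$. Put

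$$\ell(\xi)=\xi\zeta'(\xi)-\zeta(\xi)=\xi^2\int_0^1r\zeta''(r\xi)\,dr.$$

Then $\ell$ is nondecreasing and $\ell(\xi)/\xi^2$ is nonincreasing. Moreover,

$$\tfrac12(\zeta')^2\le\ell\le1,\qquad0\le2\zeta-\xi\zeta'\le(\xi-1+\delta)_+,\qquad\zeta\ge(\xi-1)_+. \tag{3.1}$$

The first two relations follow by differentiation and from $\ell\le(1+\delta)^2/2$. The last follows from the tangent line at $1+\delta$.

For $p\in(\delta,\infty)^N$, define

$$S_\delta(\sigma,p)=\min_{\mu>0}\Big\{\mu\sum_jw_j^2\zeta(\xi_j)+\frac\mu8+\frac{\delta^4}\mu\Big\},\qquad\xi_j=\frac{p_j}{\mu w_j(\sigma)}. \tag{3.2}$$

We call $j$ *saturated* at $(\sigma,p)$ if $\xi_j>1+\delta$ at the minimizer.

**Lemma 3.2.** *The function $S_\delta$ is $C^\infty$ and convex in $p$. Moreover:*

(i) $\|\nabla_pS_\delta\|\le1/2$, $\ S_\delta\ge\bar w^Tp$, *and* $|S_\delta-S_0|\le\delta(1+\|p\|)$;

(ii) $\partial_\sigma S_\delta=\sum_jq_jw_j'$, *where $0\le q_j\le p_j$, and $q_j\le2\delta p_j$ if $j$ is not saturated;*

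(iii) *if $j$ is saturated at $(\sigma,p)$, then $\partial_{p_j}S_\delta(r,p)=w_j(r)$ for all $r\ge\sigma$;*

(iv) *$S_\delta(\sigma,\cdot)$ is affine for $\sigma\ge7$.*

*Proof.* The expression in (3.2) is jointly convex in $(p,\mu)$. It has a positive second derivative in $\mu$ and tends to infinity as $\mu\to0$ or $\mu\to\infty$. Hence $S_\delta$ is smooth and convex in $p$, and the minimizer is determined by

$$\sum_jw_j^2\ell(\xi_j)+\frac{\delta^4}{\mu^2}=\frac18. \tag{3.3}$$

Differentiation gives $\partial_{p_j}S_\delta=w_j\zeta'(\xi_j)$ and

$$q_j=\frac{p_j}{\xi_j}\big(2\zeta(\xi_j)-\xi_j\zeta'(\xi_j)\big).$$

Now (3.1) and (3.3) yield (ii) and the gradient bound in (i). Also,

$$S_\delta\ge\bar w^Tp-\mu\|\bar w\|^2+\mu/8\ge\bar w^Tp.$$

Let $\zeta_0(\xi)=\int_0^\xi\min\{r,1\}\,dr$. Lagrange duality for the ball constraint in (2.4) gives

$$S_0=\inf_{\mu>0}\Big\{\mu\sum_jw_j^2\zeta_0(\xi_j)+\frac\mu8\Big\}.$$

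Since $(1-\delta)\zeta_0\le\zeta\le\zeta_0$, we get $S_\delta\ge(1-\delta)S_0$. The first term of the last expression is nonincreasing in $\mu$, so replacing $\mu$ by $\mu+\delta^2$ gives $S_\delta\le S_0+2\delta^2$. This completes (i).

The left side of (3.3) is strictly decreasing in $\mu$ and nondecreasing in each $w_j$. Hence $\mu$ is nonincreasing in $\sigma$, and each $\xi_j$ is nondecreasing in $\sigma$. This proves (iii).

For $\sigma\ge7$ we have $\|w\|\le1/4$, so (3.3) gives $\mu\le4\delta^2$. Then $\xi_j>1/\delta$ for every $j$, and (iv) follows. ∎

Define $H_\delta$ and $\Phi_\delta$ by (2.5) with $S_\delta$ in place of $S_0$. The function $\Phi_\delta$ is concave in $p$. This follows from the convexity of $S_\delta$ when $s/t\le7$, and from Lemma 3.2(iv) when $s/t\ge7$.

For $\delta\ge0$ and $\sigma=s/t$, we have

$$-\partial_t\Phi_\delta=\sigma S_\delta-H_\delta\ge3S_\delta\ge3\bar w(\sigma)^Tp\ge0. \tag{3.4}$$

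Indeed, for $\sigma\in[6,7]$, the inequality $S_\delta\ge\bar w^Tp$ and Lemma 3.1(ii) give $H_\delta\le W(\sigma)^Tp\le3S_\delta$. On each side of this interval, $S_\delta$ and $\sigma S_\delta-H_\delta$ are independent of $\sigma$.

Finally, put

$$G_\delta(s,z,t)=\max_{p\in(\delta,\infty)^N}\Big\{\Phi_\delta(s,t,p)-z^Tp-\frac{\|p\|^2}{2K}-\sum_j\frac{\delta^4}{p_j-\delta}\Big\}, \tag{3.5}$$

and define $E_\delta$ by (2.7) with $G_\delta$ in place of $G_0$. The next lemma is the central estimate.

**Lemma 3.3.** *Let $b_0>0$. For all sufficiently small $\delta>0$, $E_\delta$ is $C^\infty$ on $\{b>b_0\}$, and at every point of this set:*

(i) $\|\nabla^2E_\delta\|\le2K$;

(ii) *$d^2E_\delta\le0$ in some direction $(ds,dz,db)=(1,v,0)$ with $\|v\|\le1/2$;*

(iii) *$d^2E_\delta\ge ds^2/49$ on a subspace of $\{db=0\}$ of codimension at most one.*

*As $\delta\to0$, $E_\delta\to E_0$ in $C^1_{\rm loc}(\{b>0\})$. The gradient of $E_0$ is $2K$-Lipschitz and vanishes at the points $(0,0,b)$.*

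*Proof.* The maximizer $p$ in (3.5) is unique, interior and nondegenerate, so $G_\delta$ is smooth. By (3.4), the function

$$B=\tfrac12(t-b)^2+G_\delta(s,z,t)$$

decreases in $t$ on $(0,b]$. It tends to infinity with $t$, because any fixed $p$ in (3.5) gives a lower bound for $G_\delta$ of at most linear growth. Consider any critical point of $B$ in $t$. There (3.4) gives

$$t>b_0,\qquad\bar w(\sigma)^Tp\le t/3. \tag{3.6}$$

Put $v=\nabla_pS_\delta$, $\ y=\nabla_pH_\delta$, $\ A=-\partial_\sigma S_\delta/t\ge0$, and

$$e=ds-\sigma\,dt,\qquad Y=ve+y\,dt-dz.$$

The second differential of $\Phi_\delta$ in $(s,t)$ is $-Ae^2$. Eliminating $p$, we find that the second differential of $B$ in $(s,z,b,t)$ is

$$d^2B=(dt-db)^2-Ae^2+Y^TC^{-1}Y, \tag{3.7}$$

where

$$C=\frac IK+\operatorname{diag}\Big(\frac{2\delta^4}{(p_j-\delta)^3}\Big)-\nabla_p^2\Phi_\delta\succeq\frac IK.$$

We claim that

$$d^2B\ge\tfrac12(dt-db)^2-2K(ds^2+\|dz\|^2+db^2). \tag{3.8}$$

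If $\sigma\notin(6,7)$, then $A=0$ and the claim is clear. Let $6<\sigma<7$. By Lemmas 3.1(i) and 3.2(ii),

$$A\le\frac K{8t}\sum_{j:\ \sigma_j<\sigma}q_jw_j^3. \tag{3.9}$$

Call an index in this sum *good* if it is saturated and $p_j\ge2\delta$. Every other index satisfies $q_j\le2\delta(p_j+1)$. By (3.6), these other indices contribute at most $K\delta(1+N/b_0)$ to the right side of (3.9). We take $\delta$ so small that this is at most $1/300$.

If there are good indices, let $j$ be one with the largest $w_j$. By (3.6), they contribute at most $Kw_j^2/24$ in total. Saturation is an open condition, so Lemma 3.2(iii) gives

$$v_j=w_j,\qquad y_j=W_j(\sigma),\qquad\partial_{p_j}^2\Phi_\delta=0.$$

Therefore $C_{jj}\le1/K+2\delta\le2/K$, and

$$Y_j=\Big(w_j-\frac{W_j}\sigma\Big)e+\frac{W_j}\sigma\,ds-dz_j,\qquad0\le\frac{W_j}\sigma\le\frac{w_j}2.$$

The Cauchy–Schwarz inequality and $(a+a')^2\ge a^2/2-a'^2$ now give

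$$Y^TC^{-1}Y\ge\frac{Y_j^2}{C_{jj}}\ge\frac{Kw_j^2}{16}e^2-K(ds^2+\|dz\|^2).$$

Thus, whether or not there are good indices,

$$d^2B\ge(dt-db)^2-\frac{e^2}{300}-K(ds^2+\|dz\|^2).$$

Since $e^2\le3ds^2+147(dt-db)^2+147db^2$, (3.8) follows.

In particular, $\partial_t^2B\ge1/2$ at every critical point in $t$. There is therefore exactly one critical point, and it is the global minimizer. By the implicit function theorem, $E_\delta$ is smooth and

$$d^2E_\delta=\min_{dt}d^2B.$$

Taking $dt=0$ in (3.7) gives

$$d^2E_\delta\le db^2+K\|v\,ds-dz\|^2.$$

This proves (ii), and together with (3.8) it proves (i).

For (iii), let $db=0$. The minimizing $dt$ is a linear function $L(ds,dz)$. Put $\bar\sigma=\sigma$ if $6<\sigma<7$, and $\bar\sigma=7$ otherwise. On the subspace $ds=\bar\sigma L(ds,dz)$ we have $Ae^2=0$. Hence (3.7) gives $d^2E_\delta\ge L^2\ge ds^2/49$.

It remains to pass to the limit. Put $Z=1+|s|+t+\|z\|$, and let the implied constants depend on $N$. The maximizers in (2.6) and (3.5) have norm $O(Z)$, and $\Phi_0$ is $O(Z)$-Lipschitz in $p$. Insert the maximizer of (3.5) into (2.6), and insert the maximizer of (2.6), increased by $2\delta\mathbf1$, into (3.5). By Lemma 3.2(i), this gives

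$$|G_\delta-G_0|=O(\delta Z^2).$$

Since $G_0\ge0$, the minimizing values of $t$ are locally bounded, uniformly for small $\delta$. Hence $E_\delta\to E_0$ locally uniformly. By (i), the gradients converge as well, and their limit is $2K$-Lipschitz.

Finally, (3.4) gives $H_0(0,p)\le0$. Thus $E_0(0,0,b)=0$, which is the minimum value of $E_0$, and the gradient vanishes there. ∎

It follows that $\psi$ is $C^1$ away from $0$. By homogeneity it is $C^1$ on $R^n$, with $\nabla\psi(0)=0$. For $1\le k\le N$, define the open cone

$$\mathcal C_k=\{x\mid\ |u_j^Tx'|<\gamma\omega\|x\|\ \text{ for all }k\le j\le N\}.$$

**Lemma 3.4.** *On $\mathcal C_k$ we have $\psi=\psi^{(k)}$ and $\partial_s\psi>0$.*

*Proof.* Put $b=\rho$ and $z=U^Tx'+\gamma\rho\mathbf1$. Then

$$0<z_j<4b/K,\qquad j\ge k. \tag{3.10}$$

If $p$ is supported on the first $k$ coordinates and $r\ge\sigma_k$, then $\bar w(r)$ is a maximizer in (2.4). Hence, for $s/t\ge\sigma_k$,

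$$G^{(k)}(s,z,t)=\frac K2\sum_{j\le k}\big(tW_j(s/t)-z_j\big)_+^2.$$

By (3.4), the infimum defining $E^{(k)}$ is attained at some $t\ge b$. Put $\sigma=s/t$, and suppose that $\sigma>\sigma_{k+1}$. Lemma 3.1(iii) and (3.10) give $z_k\le tW_k/2$. By Lemma 3.1(ii) and (iii), the derivative in $t$ of the minimized function is

$$t-b-K\sum_{j\le k}(tW_j-z_j)_+(\sigma w_j-W_j)\le t-\tfrac32Ktw_kW_k\le-2t<0.$$

This is impossible. Hence $\sigma\le\sigma_{k+1}\le7$.

Now split any $p\ge0$ as $p'+p''$, supported on $j\le k$ and $j>k$, respectively. For every $r$,

$$S_0(r,p)\ge S_0(r,p')+\bar w(r)^Tp''.$$

For $r<\sigma_{k+1}$ this holds because $S_0$ is nondecreasing in $p$. For $r\ge\sigma_{k+1}$ the right side equals $\bar w(r)^Tp$. Integration over $[\sigma,7]$ gives

$$H_0(\sigma,p)\le H_0(\sigma,p')+W(\sigma)^Tp''=H_0(\sigma,p').$$

Since $z^Tp''\ge0$, we have $G_0=G^{(k)}$ at this $t$. But $G_0\ge G^{(k)}$ everywhere. Thus $t$ is also a minimizer in (2.7), and $\psi(x)=\psi^{(k)}(x)$.

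Because $S_0$ is nonincreasing in $\sigma$, at every point we have

$$(7\partial_s+\partial_t)\Phi_0=W(7)^Tp+\int_\sigma^7\big(S_0(\sigma,p)-S_0(r,p)\big)dr\ge0.$$

For small $r>0$, it follows that

$$E_0(s-7r,z,b)\le\tfrac12(t-r-b)^2+G_0(s,z,t)=E_0(s,z,b)-r(t-b)+\tfrac12r^2.$$

Since $t\ge s_+/7$, we obtain

$$\partial_sE_0\ge\frac{t-b}7\ge\frac{s_+}{49}-\frac\rho7.$$

We must also account for the dependence of $\rho$ on $s$. By Lemma 3.3, $\|\nabla E_0(s,z,b)\|\le5K\|x\|$. Moreover, $\|(0,\gamma\mathbf1,1)\|\le2$ and $\partial_s\rho=\omega s/\|x\|$. Differentiating (2.8) and using $s\,\partial_s\rho\ge0$ gives

$$\partial_s\psi\ge\frac{s_+}{49}-\frac\rho7-\frac{|s|}{1000}+\rho-\frac s{100}\ge\frac67\rho>0.\qquad∎$$

Let $\mathcal S$ be the set of symmetric $n\times n$ matrices with exactly one negative eigenvalue and all singular values in $(1/500,\,3K)$. It is open and contains $J_*=\operatorname{diag}(-1,1,\dots,1)$. It is also connected, since one can move the eigenvalues to $\pm1$ and then rotate the negative eigenvector.

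**Lemma 3.5.** *For every finite set $X\subset R^n$ there is $\tilde\psi\in C^\infty(R^n)$ such that $\nabla^2\tilde\psi\in\mathcal S$ everywhere and, for each $x\in X$ and all sufficiently small $h$,*

$$\tilde\psi(x+h)=\psi(x)+\nabla\psi(x)^Th+\tfrac12h^TJ_*h. \tag{3.11}$$

*Proof.* We first approximate $\psi$. For $\nu>0$, put $r(x)=\sqrt{\|x\|^2+\nu^2}$. Define $\psi_\nu$ by (2.8) with $\rho=\omega r(x)$ and with $E_\delta$ in place of $E_0$. Choose $\delta\le\nu$ so small that Lemma 3.3 applies with $b_0=\omega\nu/2$ and that $\|\nabla E_\delta(0,0,\omega\nu)\|\le\nu$. The argument of $E_\delta$ in (2.8) is within $2r$ of $(0,0,\omega\nu)$, so $\|\nabla E_\delta\|\le5Kr$ there.

If $\rho$ is held fixed, the second differential of $\psi_\nu$ is

$$d^2E_\delta(ds,U^Tdx',0)+\frac{\|dx'\|^2-ds^2}{100}.$$

By Lemma 3.3(ii), its Rayleigh quotient at $(1,Uv)$ is at most $-0.006$. By Lemma 3.3(iii), it is at least $0.01\|dx\|^2$ on a subspace of codimension at most one. So one eigenvalue is at most $-0.006$, and all the others are at least $0.01$.

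We have $\|\nabla\rho\|\le\omega$, $\ \|\nabla^2\rho\|\le\omega/r$ and $\|(0,\gamma\mathbf1,1)\|\le2$. By the chain rule, the dependence of $\rho$ on $x$ changes the Hessian by at most

$$2K(4\omega+4\omega^2)+10K\omega+3\omega\le20K\omega=0.002.$$

Thus all the matrices $\nabla^2\psi_\nu(x)$ lie in one compact subset of $\mathcal S$. As $\nu\to0$, we have $\psi_\nu\to\psi$ pointwise away from $0$. The uniform Hessian bound implies convergence in $C^1_{\rm loc}(R^n)$.

Next we match the first-order data. Fix cutoff functions $\chi_x$, $x\in X$, with disjoint compact supports and equal to one near $x$. Add to $\psi_\nu(y)$ the function

$$\sum_{x\in X}\chi_x(y)\Big[\psi(x)-\psi_\nu(x)+\big(\nabla\psi(x)-\nabla\psi_\nu(x)\big)^T(y-x)\Big].$$

Its Hessian tends uniformly to zero as $\nu\to0$. For small $\nu$, we obtain a smooth function with Hessians in $\mathcal S$ whose values and gradients agree with those of $\psi$ on $X$.

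Finally we match the higher derivatives, working in a small ball about each $x\in X$. Cutting off the remainder of the quadratic Taylor polynomial in a ball of radius $a$ changes the Hessian by $O(a)$. So we may assume that the function is quadratic for $\|h\|<2a$, with Hessian $J_x\in\mathcal S$.

Choose a smooth path $P:R\to\mathcal S$ that equals $J_*$ on $(-\infty,-1]$ and $J_x$ on $[0,\infty)$. Replace the quadratic term by

$$\tfrac12h^TP\big(c\ln(\|h\|/a)\big)h,\qquad c>0.$$

A similar slow radial variation appears in [10, Example 2.9]. The new Hessian differs from a point of the compact path $P$ by $O(c)$, so it lies in $\mathcal S$ for small $c$. The function is unchanged for $\|h\|\ge a$, and (3.11) holds for $\|h\|\le ae^{-1/c}$. ∎

**Theorem 3.1.** *Let $N\ge1$ be an integer with $10^5N(2+\ln N)\le\kappa$. Consider either*

(i) *a deterministic method with $Q=1$, in dimension $n\ge2N+1$; or*

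(ii) *a randomized method with countably many seeds and $Q$ points per round, in dimension $n\ge N+\kappa^4\ln(4N^2Q/\beta)$, where $0<\beta<1$.*

*Then there is a $C^\infty$ mapping $F$ satisfying Assumption H with $V=R^n$, whose Jacobian has exactly one negative eigenvalue everywhere, such that*

$$\|F(x)\|>\|F_0\|=1$$

*for every point $x\ne x_0$ chosen in the first $N$ rounds. In case (ii) this holds with probability at least $1-\beta$.*

*Proof.* First run the method with the following *reference answers*. At a point $x$, return the value and gradient of $s+500m\psi$, the Hessian $500mJ_*$, and zero for all higher derivatives. Call a run *confined* if, for every $k\le N$, the points of round $k$ lie in $\mathcal C_k\cup\{0\}$. By Lemma 3.4, the answers in round $k$ of a confined run can be computed from $\psi^{(k)}$, and hence from $u_1,\dots,u_k$. The answer at $0$ does not depend on $U$.

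In case (i), let $x_k=(s_k,x_k')$ be the $k$-th point. After it has been chosen, take a unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to $x_1',\dots,x_k'$. This is possible because $n-1\ge2N$. The resulting run is confined.

In case (ii), choose $U$ uniformly at random and fix a seed. Consider the auxiliary run in which round $k$ is answered using $\psi^{(k)}$, with gradient zero wherever the gradient does not exist. Its points in round $k$ depend only on $u_1,\dots,u_{k-1}$. Conditionally on these vectors, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a space of dimension $n-k$.

For a uniform unit vector $u\in R^d$ and a fixed vector $a$ with $\|a\|\le1$, we have $\Pr(|u^Ta|\ge\alpha)\le2e^{-d\alpha^2/2}$; see [17, Lemma 2.2]. Since $\kappa\ge1500K$, we have $\gamma\omega\ge2/\kappa^2$. Hence the auxiliary run fails to be confined with probability at most

$$2N^2Q\,e^{-(n-N)/\kappa^4}\le\beta/2.$$

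When it is confined, it coincides with the reference run, by induction on $k$. Averaging over the seeds, we find one $U$ for which the seeds with confined reference runs have probability at least $1-\beta/2$. Select finitely many of them with total probability at least $1-\beta$.

In both cases, let $X$ consist of $0$ and the points chosen in the first $N$ rounds of the selected runs. Take $\tilde\psi$ from Lemma 3.5 and put

$$\varphi(x)=s+500m\,\tilde\psi(x),\qquad F=\nabla\varphi.$$

The Jacobian has exactly one negative eigenvalue, and its singular values lie in $(m,1500Km)\subset[m,M]$. By (3.11), the true answers on $X$ are the reference answers, so the selected runs are unchanged. We have $F_0=(1,0,\dots,0)^T$. For every nonzero $x\in X$, Lemma 3.4 gives

$$\|F(x)\|\ge1+500m\,\partial_s\psi(x)>1.\qquad∎$$

**Remark 3.1**

(i) For large $\kappa$, one may take $N=\lfloor\kappa/(10^5\ln\kappa)\rfloor$. Thus no change of direction, difference formula or line search in [1]–[6] can guarantee one norm descent step with $o(\kappa/\ln\kappa)$ evaluations under Assumption H alone.

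(ii) A symmetric linear system with one negative eigenvalue $\lambda_-$ can be solved to relative residual $\epsilon$ in $O(\sqrt\kappa\ln(2\kappa/\epsilon))$ Krylov steps. To see this, multiply a Chebyshev residual polynomial for $[m,M]$ by $1-\lambda/\lambda_-$. Theorem 3.1 shows that this acceleration does not extend to nonlinear systems of the same inertia.

## 4. Sharpness

We now check that the exponent of $\kappa$ in Theorem 3.1 cannot be increased. We use the difference of Li and Fukushima [1] with a frozen direction and a slowly increasing difference parameter.

Let $F_0\ne0$, and define $R>0$ by $\frac12(\|F_0\|+MR)^2=f(x_0)+\eta$. Along a ray from $x_0$, the residual grows at rate at most $M$ as long as the ray stays in $\Omega$. Hence the open ball $B(x_0,R)$ lies in $\Omega$.

**Algorithm 4.1:**

- Step 0: Set $u=F_0/\|F_0\|$, $\ \lambda=1/(8\kappa)$, $\ T=\lceil9\kappa\ln(4\kappa)\rceil$, $\ y_0=x_0$, and
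$$\tau=\min\Big\{\frac R{6\kappa^2},\frac{m\|F_0\|}{80M^2}\Big\},\qquad t_k=\tau(1+\lambda)^{k-T}.$$
- Step 1: For $k=1,\dots,T$, compute
$$g_k=\frac{F(y_{k-1}+t_ku)-F(y_{k-1})}{t_k},\qquad y_k=y_{k-1}-\frac{t_k}{2M}g_k.$$
- Step 2: Divide $[y_T,y_T+\tau u]$ into $\lceil\kappa\rceil$ equal parts. Return the midpoint $x_+$ with the smallest residual.

**Lemma 4.1.** *Let Assumption H hold. For $x,y\in B(x_0,R/\kappa)$,*

$$\|F(x)-F(y)\|\ge m\|x-y\|,\qquad|\varphi(x)-\varphi(y)-F(y)^T(x-y)|\le\frac{\|F(x)-F(y)\|^2}{2m}.$$

*Proof.* We use John's local inversion theorem [18]. If (1.2) holds on $B(x_0,R)$, then $F$ has a $C^1$ right inverse $\Gamma:B(F_0,mR)\to B(x_0,R)$, and $\Gamma(F(x))=x$ on $B(x_0,R/\kappa)$. Since $\|\nabla\Gamma\|\le1/m$, the first inequality follows.

Put $d=F(x)-F(y)$ and $c(r)=\Gamma(F(y)+rd)$. The expression inside the absolute value equals $\int_0^1r\,d^Tc'(r)\,dr$, and $\|c'\|\le\|d\|/m$. ∎

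On the whole space, these inequalities follow from [10, Lemma 2.1 and Proposition 2.6].

**Theorem 4.1.** *Let Assumption H hold. Algorithm 4.1 uses at most $2T+\lceil\kappa\rceil=O(\kappa\ln2\kappa)$ values of $F$, and*

$$\|F(x_+)\|^2\le\|F_0\|^2-\tfrac38m\tau\|F_0\|.$$

*Proof.* We have $t_0\le\tau/(4\kappa)$ and $\sum_kt_k\le9\kappa\tau$. Inductively $\|g_k\|\le M$, so all the points used lie within distance $5.5\kappa\tau<R/\kappa$ of $x_0$. Put

$$h(x)=u^T(F(x)-F_0),\qquad D(y,t)=\frac{\varphi(y+tu)-\varphi(y)}t-\|F_0\|.$$

Then $D(y,t)$ is the mean of $h$ on $[y,y+tu]$. Its gradient in $y$ is $g(y,t)=(F(y+tu)-F(y))/t$, which is $(2M/t)$-Lipschitz. Lemma 4.1 gives

$$\|g\|\ge m,\qquad|\partial_tD|\le\frac{\|g\|^2}{2m}.$$

For $t\in[t_{k-1},t_k]$,

$$\|g(y_{k-1},t)\|\le(1+\lambda)\|g_k\|+M\lambda\le\tfrac54\|g_k\|.$$

Thus increasing $t$ from $t_{k-1}$ to $t_k$ raises $D$ by at most $t_k\|g_k\|^2/(8M)$. The gradient step then lowers $D$ by at least twice this amount. Hence $D(y_T,\tau)\le D(x_0,t_0)-\Delta$, where

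$$\Delta=\sum_{k=1}^T\frac{t_k\|g_k\|^2}{8M}\ge m(\tau-t_0)\ge\tfrac34m\tau.$$

Since $h$ is $M$-Lipschitz, $D(x_0,t_0)\le m\tau/8$, and the midpoint rule in Step 2 approximates $D(y_T,\tau)$ within $m\tau/4$. So some midpoint $x$ satisfies

$$h(x)\le\tfrac38m\tau-\Delta\le-\Delta/2.$$

The Cauchy–Schwarz inequality gives $\|y_T-x_0\|^2\le18\tau\Delta/m$. Therefore

$$\|x-x_0\|^2\le36\tau\Delta/m+2\tau^2\le40\tau\Delta/m.$$

By the choice of $\tau$,

$$\|F(x)\|^2\le\|F_0\|^2+2\|F_0\|h(x)+M^2\|x-x_0\|^2\le\|F_0\|^2-\tfrac12\|F_0\|\Delta.$$

The result follows from $\Delta\ge\frac34m\tau$. ∎

## 5. Conclusions

Under Assumption H and in unrestricted dimension, the worst-case cost of one norm descent step lies between constant multiples of $\kappa/\ln\kappa$ and $\kappa\ln\kappa$ for large $\kappa$. A single negative eigenvalue raises this cost from one evaluation to almost $\kappa$ evaluations. Derivatives, finitely many random bits and polynomial parallelism can save at most a factor $O(\ln^2\kappa)$ in the number of rounds.

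The lower bound uses the absence of a prescribed modulus of continuity for $J$, and its proof does not cover continuously distributed random seeds. Closing the logarithmic gap and reducing the dimension needed in the randomized case remain open.
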